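# The Midpoint Rule: Which Equilibrium Agents Reach in One- and Two-Class Schelling Games with Strong Affinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Segregation in block Schelling games is commonly predicted by maximizing a potential, which leads to Maxwell's equal-area rule. We determine the equilibrium that agents actually reach by improving moves from a random start. We treat one class, or two classes with the same preferences, and any smooth, increasing, concave benefit. The limits taken are large blocks, then many blocks, then strong affinity. Maxwell's rule sets the final utility equal to the *mean* of the benefit function. We prove that the agents instead select its *midpoint value*, the benefit of a half-full block, and we compute the correction with vanishing error. For a nonlinear benefit, every agent ends up better off than at the potential maximizer. For a linear benefit, the smaller of two classes ends up better off than the larger. In a range of stronger congestion with one class, we also show that Maxwell's rule mispredicts the block densities at order one.

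## I. Introduction

Large, dense cities are more segregated than small ones [1]. Since Schelling [2], models have explained such patterns as the collective result of individual moves. A theory of this kind should say when a mixed city breaks up, and also which of the many possible segregated cities it becomes.

Venkatasubramanian, Shi, Goldman, Sankar and Sivaram [3] studied a block model with affinity, congestion and a logarithmic value of vacancies, building on [4]. They located the densities at which the mixed state is unstable. They identified the final state with the maximizer of a potential, as in thermodynamic phase coexistence, and read the resulting equality of utilities as equal happiness. Their own simulations do not quite agree. In two one-class runs with predicted utility 4, the observed utilities were about 3.5 and 3.2. They suggested that the integer number of blocks might be responsible.

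We solve this selection problem at strong affinity for both the one-class and the two-class system. A discrepancy survives when the number of blocks tends to infinity, and it obeys an explicit law. For the quadratic benefit $\alpha\rho-\beta\rho^2$ of [3], with fixed ratio $0<\beta/\alpha<1/2$ and $\alpha\to\infty$, the potential predicts the utility $\alpha/2-\beta/3+o(1)$. The agents reach

$$\frac\alpha2-\frac\beta4-\ln(\alpha-\beta)+\ln 6-1+o(1).$$

The potential method for block models goes back to Grauwin et al. [5]. It is known that strict improvement dynamics can freeze in states that depend on the initial condition [6]. Modified coexistence rules have been derived for noisy occupation models without detailed balance [7,8], and mean-field limits are known for a model in which destinations are chosen blindly [9].

The closest mathematical work concerns mass-conserving bistable equations. Hilhorst et al. [10] prove convergence to a state with at most two phases, without identifying the limit. Herrmann, Niethammer and Velázquez [11] study a related "mass splitting problem" formally and numerically. Our calculation has a linear antecedent in the models of Barrat and Mézard [12] and Moran and Bouchaud [13], where sites have fixed ranks and unlimited capacity. Here capacity is finite and the ranks change, and the change of ranks is what selects the equilibrium. We know of no earlier exact selection law for this game.

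## II. Mathematical Formulation: Improving Moves and Arbitrage Equilibrium

The city has $Q$ blocks of $M$ sites. There is one class of agents, or two classes $G$ (green) and $R$ (red). Class $k$ has $\lfloor p_kQM\rfloor$ agents, where $p_k>0$ is fixed and $v_0=1-\sum_kp_k>0$. Block $i$ has class densities $\rho_{k,i}$ and vacancy density $v_i$. Following [3], a class-$k$ agent in block $i$ has utility

$$h_{k,i}=u(\rho_{k,i})+\ln v_i-\ln\rho_{k,i},\qquad u=\alpha U .$$

The parameter $\alpha$ measures affinity. Except in Theorem 2, we assume

$$U\in C^2[0,1],\qquad U(0)=0,\qquad U'>0,\qquad U''\le0 .\tag{H}$$

This includes $u=\alpha\rho-\beta\rho^2$ for any fixed ratio $0\le\beta/\alpha<1/2$.

Agents are initially placed uniformly at random. At each step we choose uniformly a pair consisting of an agent and a vacancy in another block. The agent moves if its utility after the move would be strictly higher.

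Let $N_{k,i}$ and $V_i$ count the agents and vacancies of block $i$. The last vacancy of a block offers utility $-\infty$, so it is never taken. Each move raises

$$\frac1{QM}\sum_i\Big[\sum_k\Big(\sum_{n=1}^{N_{k,i}}u(n/M)-\ln N_{k,i}!\Big)-\ln(V_i-1)!\Big]$$

by the mover's gain divided by $QM$. The process therefore stops at a Nash equilibrium, the arbitrage equilibrium of [3]. Up to a constant, this sum converges uniformly as $M\to\infty$ to the potential

$$\phi=\frac1Q\sum_i\Big[\sum_k\Big(\int_0^{\rho_{k,i}}u-\rho_{k,i}\ln\rho_{k,i}\Big)-v_i\ln v_i\Big].$$

The thermodynamic prediction takes the following form.

**Proposition 1 (Maxwell's rule).** *Assume (H). At every maximizer of $\phi$, each class has utility $\bar u+o(1)$, where $\bar u=\int_0^1u$. Here $Q\to\infty$ and then $\alpha\to\infty$.*

Below, *with high probability* means with probability tending to one as $M\to\infty$ and then $Q\to\infty$, with $\alpha$ fixed.

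## III. Social Segregation in the One-Class System: The Midpoint Rule

**Theorem 1.** *Assume (H), and let there be one class, of density $p\in(0,1)$. For every $\epsilon>0$ and all sufficiently large $\alpha$, with high probability every agent's final utility is within $\epsilon$ of*

$$h^*=\begin{cases}u(\tfrac12)-\ln u'(\tfrac12)+\ln 6-1,&U\text{ not linear},\\[3pt] u(\tfrac12)+\tfrac12\ln(v_0/p),&U\text{ linear}.\end{cases}\tag{1}$$

For nonlinear $U$, Jensen's inequality gives $u(\frac12)-\bar u=c\alpha$ with $c>0$. Every agent therefore does better than at the potential maximizer, by an amount proportional to $\alpha$. For linear $U$, the two predictions agree up to $o(1)$ only when $p=\frac12$.

Here is a sketch of the mechanism; the proof occupies Appendices A–D. Rank the blocks by density and cut off the top fraction $p-d$. Let $W$ be the amount of vacancy above the cut. The amount of agents below it is $W+d$. As long as all blocks above the cut have higher utility than all blocks below it,

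$$\dot W=-W(W+d).$$

At large time $t$, the block at the cut then has density $\frac12+\frac{dt}6+\cdots$. The nearly full blocks have utility about $u(1)-\ln(pt)$, and the nearly empty blocks have utility about $\ln(v_0t)$. These two levels close in on $u(\frac12)$ from opposite sides.

For nonlinear $U$, the upper level arrives first. A partly filled block whose utility exceeds that level draws agents from the full blocks, and fills up itself. This happens at some time exactly when $d>-D$, where

$$D=\frac{6p}{e\,u'(\frac12)}\,e^{-(u(1)-u(1/2))}.\tag{2}$$

The full blocks finally share an amount $D$ of vacancy, so $h^*=u(1)+\ln(D/p)$. This is (1).

Under (H), both rules predict nearly full and nearly empty blocks. With stronger congestion, a half-full block is preferred to a full one, and the disagreement appears in the densities themselves.

**Theorem 2.** *Let there be one class, with $U=\rho-b\rho^2$, $\frac23<b<\frac34$ and $0<p<\frac1{2b}$. There is $c>0$ such that, for all sufficiently large $\alpha$, with high probability a fraction at least $p+c$ of the blocks ends with density at least $\frac23$. At a maximizer of $\phi$, this fraction is $p+O(1/\alpha+1/Q)$.*

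## IV. Segregation in a Two-Class System

With two classes, each occupies space that the other wants, and the blocks have no ranking at the start. We show that competition for vacancies orders almost all of them along a single line, from most red to most green, in vanishing time. Each class then follows the one-class mechanism at its own end of the line.

**Theorem 3.** *Assume (H), and let there be two classes with the same $u$. For every $\epsilon>0$ and all sufficiently large $\alpha$, with high probability the final utility of every class-$k$ agent is within $\epsilon$ of (1), with $p=p_k$ and $v_0=1-p_G-p_R$.*

Proposition 1 predicts equal utility for the two classes, whatever their sizes. For nonlinear $U$, Theorem 3 confirms this up to $o(1)$, though at a different level. For linear $U$ it gives

$$h^*_G-h^*_R=\tfrac12\ln(p_R/p_G)+o(1).$$

Classes with identical preferences but different sizes are then not equally happy, and the minority is better off.

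## V. Discussion

The potential controls the direction of every move, yet its maximizer is generally not where the agents stop. The outcome is decided by a small set of partly filled blocks that survive for an exponentially long time. Their densities stay near one half, which is why the midpoint of the benefit function replaces its mean.

The results are asymptotic. Since $D$ is exponentially small in $\alpha$, resolving it requires exponentially many blocks. The theorems do not cover the simulations of [3], which use 36 blocks and moderate $\alpha$. We leave open the selected utility at moderate affinity, for classes with different preferences, and for more than two classes.

## Appendix A: Fluid Limit and Ordering of the Blocks

**Conventions.** The *mass* of a set $S$ of blocks is $|S|/Q$. We write $\langle g\rangle_S=Q^{-1}\sum_{j\in S}g_j$, omitting $S$ when it contains all blocks. Amounts of agents and vacancies are measured in units of $QM$.

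When discussing one class we drop its index and write $f$ for the density of the other, *foreign*, class. In the one-class system $f=0$. Utility is decreasing in $f$ at fixed $\rho$.

Constants $c,C>0$ do not depend on $\alpha$, $Q$ or $M$, and $\alpha$ is always large. The symbol $o(1)$ refers to $\alpha\to\infty$, and $o_Q(1)$ to $Q\to\infty$ at fixed $\alpha$.

Examine each agent–vacancy pair at rate $1/(QM)$. This does not change the law of the sequence of moves. The densities have bounded drifts, and their martingale parts vanish as $M\to\infty$. Every sequence of values of $M$ thus has a subsequence along which, after a Skorokhod coupling, the densities converge almost surely and locally uniformly in time.

The limit is a Lipschitz path that starts at $\rho_{k,i}=p_k$ and satisfies, for each class,

$$\dot\rho_i=\frac1Q\sum_{j}\big(\theta_{ji}\rho_jv_i-\theta_{ij}\rho_iv_j\big).\tag{A1}$$

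Here $\theta_{ij}\in[0,1]$ equals $1$ if $h_j>h_i$ and $0$ if $h_j<h_i$. We call such a path a *fluid limit*. We do not need uniqueness, and statements about derivatives hold almost everywhere. Since $\dot\rho\ge-\rho$ and $\dot v\ge-v$, all densities are at least $ce^{-t}$.

If $h_j>h_i$, then $\theta_{lj}\ge\theta_{li}$ and $\theta_{il}\ge\theta_{jl}$ for every other block $l$. Hence

$$\frac{d}{dt}(\rho_j-\rho_i)\ge\rho_i\langle v\rangle_I-(v_i-v_j)_+-(\rho_j-\rho_i)_+,\tag{A2}$$

where $I$ consists of $j$ and the blocks with utility strictly between $h_i$ and $h_j$.

Write $j\succ i$ if $\rho_{G,j}>\rho_{G,i}$ and $\rho_{R,j}<\rho_{R,i}$. With one class, only the first condition is imposed. Two blocks related by $\succ$ are *comparable*.

**Lemma 1.** *(a) In a fluid limit, the relation $j\succ i$ can cease only when the two blocks coincide, at a point where $\partial h_k/\partial\rho_k\le0$ for every class $k$.*

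*(b) With probability $1-o_Q(1)$, the blocks can be labelled so that $j\succ i$ whenever $j\ge i+L$, at a sequence of times tending to $0$. Here $L=o(Q)$. With one class, $L=1$, and it suffices to assume $U'(p)>0$.*

*Proof.* (a) Suppose that the green difference vanishes first while the red difference is still positive. Then $v_j>v_i$, so $h_{G,j}>h_{G,i}$. By (A2), the green difference was increasing just before that time, which is impossible. The red case is symmetric. If the blocks coincide at a point where $\partial h_k/\partial\rho_k>0$, they were strictly ordered by $h_k$ just before. Then (A2) gives the same contradiction.

(b) *Initial fluctuations.* By the central limit theorem, the initial differences between blocks, multiplied by $\sqrt M$, converge to the differences of $Q$ independent nondegenerate Gaussian vectors. In particular, with probability tending to one, all differences exceed $M^{-3/5}$ in absolute value.

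Take an initially comparable pair. While its differences exceed $M^{-3/5}/2$ and the city is nearly uniform, its utility gaps are much larger than $1/M$. Thus (A2) holds for the drift of the discrete process, and each difference has drift at least $2c_Q>0$ up to some time $t_Q>0$. By the exponential martingale inequality, its martingale part stays above $-M^{-2/3}-c_Qt$ with probability tending to one. So in the fluid limit the differences are at least $c_Qt$ on $[0,t_Q]$. This proves the one-class case.

For two classes, we need the following property, related to Ulam's problem on increasing subsequences.

> (P) For each $\gamma>0$ there is $g>0$ such that, with probability $1-o_Q(1)$, every set of mass $\gamma$ contains two subsets of mass $g$ with every block of one initially comparable to every block of the other.

To see this, divide the plane into an $n\times n$ grid along the Gaussian marginal quantiles. By absolute continuity, for large $n$ every increasing staircase of cells has probability below $\gamma/4$. By the law of large numbers it contains mass below $\gamma/2$. Given a set of mass $\gamma$, the cells containing at least $g=\gamma/(2n^2)$ of it cannot all lie in one staircase. Two of them are therefore strictly northwest and southeast of each other, which proves (P).

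*Small times.* Constants in this step may depend on $Q$ and $\alpha$. Let $\xi$ and $y$ be the vectors of changes since time $0$ in all densities and all utilities. Let $\mathsf H$ be the Jacobian of the utilities at time $0$. On each block it has diagonal entries $u'(p_k)-1/p_k-1/v_0$ and off-diagonal entries $-1/v_0$, so it is positive definite. By (A1),

$$y=\mathsf H\xi+O(t^2),\qquad \dot y=\mathsf H\zeta+O(t),\qquad \zeta_{k,i}=\frac{p_kv_0}{Q}\sum_j(\theta^k_{ji}-\theta^k_{ij}).$$

Put

$$\Psi=\frac{v_0}Q\sum_kp_k\sum_{i<j}|y_{k,i}-y_{k,j}|,\qquad\|y\|^2=y\cdot\mathsf H^{-1}y .$$

Then $\Psi=\zeta\cdot y$ and $\dot\Psi=\zeta\cdot\dot y$. Both $\Psi$ and $\|y\|$ are of exact order $t$. As in Almgren's frequency argument,

$$\frac d{dt}\frac{\Psi}{\|y\|}=\frac{\|(\mathsf H\zeta)^\perp\|^2}{\|y\|}+O(1),$$

where $\perp$ denotes the component orthogonal to $y$ for this norm. The ratio $\Psi/\|y\|$ is bounded and $\int_0dt/t=\infty$. Hence $(\mathsf H\zeta)^\perp\to0$ along some sequence $t_n\downarrow0$. Passing to a subsequence, $\zeta(t_n)\to\zeta^*$ and $\xi(t_n)/t_n\to\lambda\zeta^*$ with $\lambda>0$.

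Initially comparable blocks are strictly comparable in $\zeta^*$. By (P), any set of blocks tied in $(\mathsf H\zeta^*)_k$ has mass $o_Q(1)$. Therefore

$$\zeta^*_{k,i}=p_kv_0(2r_{k,i}-1)+o_Q(1),\tag{A3}$$

where $r_{k,i}\in(0,1]$ is the normalized rank of block $i$ in $(\mathsf H\zeta^*)_k$.

*Ranks.* Label the blocks by $r_G$. Since $(\mathsf H\zeta^*)_G$ is nondecreasing in the label, (A3) gives

$$\zeta^*_{R,j}-\zeta^*_{R,i}\le\Lambda\,(j-i)/Q+o_Q(1)\qquad(i<j),$$

with $\Lambda$ independent of $Q$.

Suppose that $\zeta_R^*$ rises by a fixed amount $a>0$ between two labels. For small $g'$, mark levels spaced $4\Lambda g'$ apart along this rise. For each level, take the $g'Q$ labels just before it is first reached. These groups are disjoint and have total mass at least $a/(5\Lambda)$. Both $\zeta_G^*$ and $\zeta_R^*$ increase strictly from each group to the next. So blocks in different groups were not initially comparable. This contradicts (P) when $g'<g$.

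Thus $\zeta^*_R$ is nonincreasing up to $o_Q(1)$. By (A3), $r_{R,i}=1-i/Q+o_Q(1)$, and (b) follows. ∎

From now on we work on the event in (b). Fluid limits will be used only up to times bounded in terms of $\alpha$. Errors $o_Q(1)$ can therefore be made smaller than any positive function of $\alpha$. We omit them, together with the contribution of any $O(L)$ blocks to an average.

## Appendix B: Stability Analysis of the Segregated State

Assume (H), and set

$$\Delta=u(1)-u(\tfrac12),\qquad T=e^{\Delta},\qquad A=u'(\tfrac12),\qquad \sigma=\Big\langle\sum_k\rho_k(1-\rho_k)\Big\rangle .$$

Concavity gives $\Delta\le u(1)-\bar u\le u(1)/2\le\bar u$, with strict inequalities for nonlinear $U$.

Fix a small $\delta>0$ with $u(5\delta)<\Delta/5$ and $\delta\alpha<\Delta/5$. For nonlinear $U$, require also $u(1-\delta)>2\Delta$. Take $\chi=\frac12$ for linear $U$, and $1<\chi<(u(1)-\bar u)/\Delta$ otherwise. Both $\delta$ and $\chi$ are independent of $\alpha$.

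**Lemma 2.** *Fix a time $s$. With probability tending to one as $M\to\infty$, if $\sigma(s)\le T^{-1/2}$, then the following hold for the discrete process at all later times:*

- *$\sigma\le C(\sigma(s)+T^{-\chi})$;*
- *every block with $\rho(s)\le2\delta$ has $\rho\le3\delta$;*
- *every block with $\rho(s)\ge1-2\delta$ has $\rho\ge1-5\delta$.*

*Proof.* Let $\Gamma(\rho)=\bar u\rho-\int_0^\rho u$, which is of exact order $\alpha\rho(1-\rho)$. Its slopes at $0$ and $1$ exceed $\chi\Delta$ in absolute value by at least $c\alpha$. The binary entropy of $\rho$ is thus at most $(1-c)\Gamma(\rho)+C\alpha T^{-\chi}$. To check this, separate the cases where $\min(\rho,1-\rho)$ is below $T^{-\chi}$, between $T^{-\chi}$ and a small constant, or larger. By subadditivity of entropy,

$$-C\alpha\sigma\le\phi-\bar u(1-v_0)\le-c\alpha\sigma+C\alpha T^{-\chi}.\tag{B1}$$

Monotonicity of the potential gives the first claim. It also shows that at most $C\alpha T^{-1/2}QM$ later moves gain $1$ or more. Call such moves *large*.

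Since $\sigma\le CT^{-1/2}$, Markov's inequality gives two groups of blocks at every later time:

- A mass at least $v_0/2$ has total density at most $CT^{-1/2}$. These blocks offer utility at least $\Delta/2-C$.
- A mass at least $p/2$ has $\rho\ge1-CT^{-1/2}$. Their residents have utility at most $u(1)-\Delta/2+C$.

Suppose block $i$ has $\rho\in[2\delta,3\delta]$. An agent willing to enter it has utility below $\Delta/4$, and could make a large move to any of $cQM$ vacancies in the first group. Among moves that are large or are such entries, each is therefore an entry with conditional probability at most $C/Q$.

Crossing the interval requires about $\delta M$ entries. They would have to occur among the first $\delta M+C\alpha T^{-1/2}QM$ of these moves. For large $\alpha$ and $Q$, comparison with a binomial variable bounds the probability by $e^{-cM}$. This proves the second claim.

A block with $\rho(s)\ge1-2\delta$ consequently keeps $f\le3\delta$. While its density lies in $[1-5\delta,1-4\delta]$, its utility exceeds $u(1)-\Delta/4$. Any vacancy acceptable to one of its residents offers a large move to $cQM$ agents in the second group. The same comparison proves the third claim. ∎

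**Lemma 3.** *In any limit as $M\to\infty$ of Nash equilibria with $\sigma\le CT^{-1/2}$, each class has the same utility $h^*$ in all blocks. Suppose that a mass $n=p+o(1)$ of blocks has $\rho\ge1-5\delta$, and that all other blocks have $\rho\le3\delta$, except for a mass $\eta=o(1)$. Then*

$$\big|(p+o(1))e^{h^*-u(1)}-(v_0+o(1))e^{-h^*}-(n-p)\big|\le\eta .\tag{B2}$$

*Proof.* Let $h^*$ be the limit of the lowest utility in the class. It is bounded above, because some block has $\rho\ge p$. No block, except possibly that of the worst-off agent, offers more than $h^*$. If $h^*=-\infty$, all those blocks would have $v=0$, contradicting $v_0>0$. So $h^*$ is finite for each class.

This forces $v>0$, and then $\rho>0$, in every block. Offered and current utilities therefore agree in the limit, and both equal $h^*$.

The two groups in the proof of Lemma 2 give $\Delta/2-C\le h^*\le u(1)-\Delta/2+C$. In a block with $\rho\le3\delta$, the identity $\rho=ve^{u(\rho)-h^*}$ first gives $\rho\le e^{-c\alpha}$, and then $\rho=(1+o(1))ve^{-h^*}$. In a block with $\rho\ge1-5\delta$, the same reasoning gives $v\le e^{-c\alpha}$, $f=o(v)$ and $1-\rho=(1+o(1))e^{h^*-u(1)}$. Counting the agents of the class yields (B2). ∎

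*Proof of Proposition 1.* A maximizer has all densities positive, since entropy has infinite slope at zero. So each class has a constant utility $h^*$. Comparison with a configuration of full and empty blocks in (B1) gives $\sigma\le CT^{-1/2}$. Hence $h^*$ obeys the bounds above, and all densities are bounded below independently of $Q$.

Replace a nearly empty block by a copy of a block nearly full of class $k$. Restore the totals by changing the other blocks by $O(1/Q)$ each. This changes $Q\phi$ by $\bar u-h_k^*+o(1)$. The reverse replacement changes it by $h_k^*-\bar u+o(1)$. Neither change can be positive. ∎

## Appendix C: Mathematical Analysis of Cuts

Fix a class, reversing the labels if it is red. For $|d|\le1/T$, the *cut* $d$ has *pilot* block $i=\lfloor(1-p+d)Q\rfloor$ and *upper set* $S=\{j>i\}$. Define

$$W=\langle1-\rho\rangle_S,\quad F=\langle f\rangle_S,\quad V=\langle v\rangle_S=W-F,\quad X=\langle\rho\rangle_{S^c}=W+d .$$

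The cut is *clean* if two conditions hold:

- every block $j\ge i+L$ has more of the class, less of the foreign class (if there is one), and higher utility than the pilot;
- every block $j\le i-L$ satisfies the opposite strict inequalities.

While the cut is clean, (A1) gives

$$\dot W=-XV,\qquad\dot\rho_i=v_iX-\rho_iV.\tag{C1}$$

Let $\omega(z)=z/(e^z-1)$ and $P=1+\omega'$. The function $P$ increases from $0$ to $1$, with $P'>0$, $P(0)=\frac12$ and $P'(0)=\frac16$.

For *any* fixed set of mass $p-d$, define $W$ and $X$ in the same way. Then (A1) gives $\dot W\ge-W(W+d)$. Integrating the linear inequality for $1/W$, we obtain, for bounded $|d|t$, $|d|\le p/2$ and $t\ge1$,

$$W\ge\frac{\omega(dt)}t-\frac C{t^2},\qquad X\ge\frac{\omega(-dt)}t-\frac C{t^2}.\tag{C2}$$

The cuts with $d=0$ are *central*. Let $m$ be the sum of their values of $W$ over the classes. Then $\sigma\le2m$. For each class, the agents in blocks with $\rho<1-\delta$ amount to at most $Cm$, as do the vacancies in blocks with $\rho>\delta$.

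The labels outside all central upper sets form an interval of mass $v_0$, which holds at most $m$ agents. In its middle half, a mass at least $v_0/4$ has total density at most $4m/v_0$. Call these blocks *spare*. When $m$ is small, they hold at least $c$ vacancies and offer each class utility at least $u(\rho)+\ln(1/m)-C$. For a clean cut,

$$f_j\le f_i\le f_{\rm spare}\le Cm\qquad(j\ge i+L).\tag{C3}$$

We also use two elementary bounds, valid for $0<\nu\le T^{-1/2}$:

$$\rho\le\delta,\ \ \rho/v\ge\nu\quad\Longrightarrow\quad h\le\ln(1/\nu)+1,\tag{C4}$$

$$\nu\le v\le\delta,\ \ f\le\delta\quad\Longrightarrow\quad h\ge u(1)+\ln\nu-1-C\alpha(f-v)_+ .\tag{C5}$$

For (C4), separate the cases $\rho\le\alpha^{-2}$ and $\rho>\alpha^{-2}$. For (C5), use the concavity of $u(1-2v)+\ln v$.

**Lemma 4.** *There is $C_0\ge3$ such that, for every fixed $t_0$ and large $\alpha$, all cuts are clean and $m<C_0/t$ on $(0,t_0]$.*

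*Proof.* On this interval all densities are bounded below, so $\partial h_k/\partial\rho_k>0$ for large $\alpha$. By Lemma 1 the order persists, and comparable blocks are ordered by both utilities.

For a central cut, $\dot X=-XV$ and $\dot F=-F(v_0-V)$. Thus $XF\le e^{-v_0t}$. Since $F\le X$, we get $F\le e^{-v_0t/2}$. Now $Y=1/W\ge1$ satisfies $\dot Y=1-FY$. This gives first $Y\le t+C$ and then $Y\ge t-C$. ∎

In the next two lemmas, constants may depend on $C_0$ and on the bound for $|d|\tau$.

**Lemma 5.** *Let $\tau\le\alpha^{-1/2}e^{u(1)/2}$ and $\hat\tau=\max(\tau,\sqrt T)$. Suppose $m\le C_0/t$ on $(0,\tau]$. Take finitely many cuts with bounded $|d|\tau$, including the central ones, and suppose they are clean on $(0,\min(\tau,\alpha^3))$. Then, on $(0,\tau]$:*

*(a) $F\le Ct^{-3/2}$ for each of these cuts;*

*(b) $v_j\ge c/\hat\tau$ and $\rho_j/v_j\ge c/\hat\tau$, for every block and class.*

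*Proof.* For a small constant $\kappa$, put $\nu_1=\kappa/\hat\tau$ and $\nu_2=\kappa^2/\hat\tau$. Let $\tau'$ be the first time at which some $v_j=\nu_1$ or some $\rho_j/v_j=\nu_2$. We prove (a) up to $\min(\tau,\tau')$, and then rule out $\tau'\le\tau$.

*Foreign agents.* Let $t$ exceed a large constant, and let $j\ge i+L$. Suppose that $f_j\le\min(\delta,f_{\rm spare}+1/\alpha)$. By (C3), this holds until time $\alpha^3$. Put $\varphi_j=(f_j-t^{-1/2}v_j)_+$.

If $\varphi_j>0$, the foreign utility in block $j$ is below $u(f_j)+\frac12\ln t$. This is lower than in the spare blocks. It is also lower than in any block of foreign density at least $1-\delta$, where it is at least $u(1)-\Delta/5+\ln\nu_1$. Hence $\dot f_j\le Cv_j/t-cf_j$. Using $\dot v_j\ge-v_j$, we get

$$\dot\varphi_j\le3t^{-1/2}v_j-c\varphi_j .$$

It follows that $f_j\le Ct^{-1/2}$, so the supposition on $f_j$ persists after time $\alpha^3$. Averaging over $S$ and using $V\le m+|d|\le C/t$ proves (a).

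Suppose now that $\tau'\le\tau$. Since densities are at least $ce^{-t}$, we have $\tau'\ge c\alpha$. At time $\tau'$, for each class,

$$\langle1-\rho\rangle_{\{j\in S:\ \rho_j\ge1-\delta\}}\ge c/\tau',\qquad\langle\rho\rangle_{\{\rho_j\le\delta\}}\ge c/\tau',\tag{C6}$$

where $S$ is the central upper set. Indeed, removing from $S$ the blocks with $\rho<1-\delta$, or adding those with $\rho>\delta$, changes its mass by at most $C/\tau'$. So (C2) applies to the modified sets.

*The bound on vacancies.* Suppose $v_j=\nu_1$. The majority class in $j$ has utility at most $u(1)+\ln\nu_1$. From the first set in (C6) for this class, discard the blocks with $f>v$ or $v<3\nu_1$. By (a), the rest still hold at least $c/\tau'$ vacancies if $\kappa$ is small. By (C5), they offer strictly higher utility than $j$. Thus $\dot v_j\ge-v_j+c/\tau'>0$ just before $\tau'$, a contradiction.

*The bound on agents.* Suppose $q=\rho_j/v_j=\nu_2$, so that $h_j\ge\ln(1/\nu_2)$. By (C4), blocks with $3\nu_2\le\rho\le\delta$ have strictly lower utility. By (C6), they hold at least $c/\tau'$ agents. Therefore, just before $\tau'$,

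$$\dot q\ge c/\tau'-q-q\,\dot v_j/v_j .$$

If $v_j>\delta/2$, then $\dot v_j/v_j\le C$.

Otherwise $j$ is nearly full of foreign agents. By (C5), their utility is at least $u(1)+\ln\nu_1-1$. The bound on $\tau$ makes this larger than $\ln(1/\nu_2)+1$. By (C4), they can move only to blocks of foreign density above $\delta$, which hold at most $Cm$ vacancies. So $\dot v_j/v_j\le1+C/(\tau'\nu_1)$.

In both cases $\dot q\ge(c-C\kappa)/\tau'>0$ for small $\kappa$, again a contradiction. ∎

**Lemma 6.** *Under the hypotheses of Lemma 5, suppose that one of the given cuts is clean on $(0,\tau)$, and that $\tau$ exceeds a large constant.*

*(a) On $[1,\tau]$, we have $W=\omega(dt)/t+O(t^{-3/2})$ and $\rho_i=P(dt)+O(t^{-1/2})$.*

*(b) The cut is clean at time $\tau$ if $\ln\hat\tau+C\le h_i\le u(1)-\ln\hat\tau-C$.*

*(c) Let $U$ be nonlinear and $T/\sqrt\alpha\le\tau\le\alpha^2T$. For any fixed $\epsilon'>0$, the upper bound in (b) can be replaced by $h_i\le u(1)+\ln(W/p)-\epsilon'$.*

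*(d) Let $1\le t\le\tau$, and let $B$ be a set of mass $\eta\le p/4$ with $\eta t$ bounded. If $B\subset S$, its mean density is at least the mean of $P$ on $[dt,(d+\eta)t]$. If $B\subset S^c$, its mean density is at most the mean of $P$ on $[(d-\eta)t,dt]$. Both bounds hold up to an error $O(t^{-3/2}/\eta)$.*

*Proof.* (a) By (C1), $Y=1/W$ satisfies $\dot Y=(1+dY)(1-F/W)$. By (C2) and Lemma 5, $F/W=O(t^{-1/2})$. Integration gives $Y=t/\omega(dt)+O(t^{1/2})$.

Put $\bar W=\omega(dt)/t$ and $\bar X=\bar W+d$. Then

$$\dot\rho_i=\bar X-(\bar X+\bar W)\rho_i+O(t^{-3/2}).$$

Differentiating $\partial_t\bar X=-\bar X\bar W$ in $d$ shows that $P(dt)$ solves this equation without the error term. Since $\bar X+\bar W\ge2/t$, the difference is $O(t^{-1/2})$.

(b) By (a) and (C3), $\partial h/\partial\rho>0$ at the pilot. Lemma 1(a) therefore preserves all the density inequalities at time $\tau$.

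With foreign density fixed at $f_i$, utility is increasing in $\rho$ between $\rho_i$ and any point of $[\delta,1-\delta]$. So only two kinds of block can tie with the pilot in utility: lower blocks with $\rho<\delta$, and upper blocks with $\rho>1-\delta$.

The first kind has $h\le\ln\hat\tau+C$, by (C4) and Lemma 5. The second kind has $h\ge u(1)-\ln\hat\tau-C$. For $\tau\ge\delta\alpha$, this follows from (C5), Lemma 5 and $f\le C/\tau$. For $\tau<\delta\alpha$, it follows from $v\ge v_0e^{-\tau}$.

(c) Suppose that a nonempty set $J$ of blocks $j\ge i+L$ ties with the pilot at time $\tau$. These blocks have $\rho_j>1-\delta$ and $f_j\le C/\tau$. The bound on $h_i$ makes their $v_j$ exponentially small. Hence

$$v_j=(1+o(1))v_*,\qquad v_*=e^{h_i-u(1)} .$$

Let $\Theta=\min_Jh_j$. Since $\Theta>h_i$ before $\tau$, we have $\dot\Theta<\dot h_i$ on a set of times of positive measure in every left neighbourhood of $\tau$. At almost every such time, all blocks in the minimizing set $J'\subset J$ have $\dot h_j=\dot\Theta$. Close to $\tau$, all other blocks with label at least $i+L$ have utility above $\Theta$.

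For any block,

$$\dot h=\big(u'(\rho)-1/\rho-1/v\big)\dot\rho-\dot f/v .$$

For the pilot, (C1) and $-\dot f_i\le f_i\le C/\tau$ give $\dot h_i\le C\alpha/\tau$.

For $j\in J'$, the foreign utility in $j$ is at most $\ln\tau+C$, by (C4). In blocks of foreign density at least $1-\delta$, it is at least $u(1-\delta)-\ln\tau-C$. This is larger, because $u(1-\delta)>2\Delta$. Thus $\dot f_j/v_j\le Cm\le C/\tau$. Combining these estimates gives $\dot\rho_j\ge-C\alpha v_*/\tau=-o(v_*)$.

Now average (A1) over $J'$. Moves within $J'$ cancel. Agents enter only from $S^c$, and they leave for every vacancy in $S\setminus J'$. Hence

$$-o(v_*)\le(1+o(1))v_*X-(1-o(1))\big(V-\langle v\rangle_{J'}\big).$$

Since $X=o(1)$ and $\langle v\rangle_{J'}\le(p+o(1))v_*$, we obtain $V\le(p+o(1))v_*$. But $V=(1+o(1))W$, so this contradicts the bound on $h_i$.

(d) Apply (C2) to $S\setminus B$ or $S\cup B$, subtract the formula for $W$ in (a), and use $\omega'=P-1$. ∎

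## Appendix D: Proof of Theorems 1 and 3

Fix a small $\epsilon>0$. Use the central cuts and, for nonlinear $U$, the *test cut* $d=-(1+\epsilon)D$ of each class, where $D=6p/(eAT)$ as in (2).

### 1. Evolution up to time $T/\sqrt\alpha$

We claim that all these cuts are clean and $m<C_0/t$ up to time $T/\sqrt\alpha$. Suppose that $\tau\le T/\sqrt\alpha$ is the first failure time. By Lemma 4, $\tau\to\infty$ with $\alpha$. Lemma 6(a) gives $m(\tau)\le(2+o(1))/\tau<C_0/\tau$. It also shows that each pilot has utility

$$u(\tfrac12)+O(1+\alpha\tau^{-1/2}).$$

Since $\Delta\le u(\frac12)$, this lies in the interval of Lemma 6(b), both when $\tau\le\sqrt T$ and when $\sqrt T\le\tau\le T/\sqrt\alpha$. So nothing fails at $\tau$, which proves the claim.

### 2. Filling and draining

Suppose a cut is clean on $[t,t+\alpha]$, where $t\ge\sqrt T$ and $m+|d|\le C/t$. We use two consequences of (A1).

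*Filling.* Take a block $j\ge i+L$. Suppose that, whenever its density lies in $[\rho_j(t),1-\delta]$, its utility exceeds that of an amount $c$ of agents. It loses agents only to $S$. Hence $\dot\rho_j\ge cv_j-V\ge c'>0$ in this range, and $\rho_j(t+\alpha)\ge1-\delta$.

*Draining.* Take a block $j\le i-L$. Suppose that, whenever its density lies in $[\delta,\rho_j(t)]$, its utility is below that of the spare blocks. It gains agents only from $S^c$. Hence $\dot\rho_j\le X-c\rho_j\le-c'$ in this range, and $\rho_j(t+\alpha)\le\delta$.

In both cases, Lemma 2 applied at time $t+\alpha$ carries the conclusion to the final state of the discrete process, with $\delta$ replaced by at most $5\delta$.

### 3. Linear benefit

Here $\Delta=u(\frac12)$. Use a central cut, with $t=T/(2\sqrt\alpha)$ and $\eta=\alpha^{-1/4}/T$.

By Lemma 6(d), all but mass $\eta$ of $S$ has $\rho\ge\frac12+c\alpha^{-3/4}$. Up to density $1-\delta$, such blocks have utility at least $u(\frac12)+c\alpha^{1/4}$. Half of $S$ has $1-\rho\le C/t$, and hence utility at most $u(\frac12)+\ln\alpha$. So filling applies.

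Similarly, all but mass $\eta$ of $S^c$ has $\rho\le\frac12-c\alpha^{-3/4}$. Down to density $\delta$, such blocks have utility at most $u(\frac12)-c\alpha^{1/4}$. Spare blocks have utility at least $u(\frac12)-\ln\alpha$. So draining applies.

Now use (B2) with $n=p-\eta$ and undecided mass $2\eta$. Writing $y=h^*-u(\frac12)$ and multiplying by $T$, we get

$$(p+o(1))e^y-(v_0+o(1))e^{-y}=o(1).$$

Thus $y=\frac12\ln(v_0/p)+o(1)$, as claimed.

### 4. Nonlinear benefit

For each class, define $t_*$ by

$$u(P(dt_*))=\ln t_*+\sqrt\alpha ,$$

where $d$ is its test cut. Since $0<\Delta<u(\frac12)$, the product $|d|t_*$ converges to the positive root of $U(P(-z))=U(1)-U(\frac12)$. So $t_*$ is of exact order $\alpha T$.

*The test cut stays clean.* Let $T/\sqrt\alpha\le\tau\le t_*+\alpha$. Suppose that the cut is clean before $\tau$, and that $m\le C/t$ up to $\tau$. Put $z=d\tau<0$. Lemma 6(a) gives

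$$h_i=u(P(z))+\ln\frac{1-P(z)}{P(z)}+o(1),\qquad W\ge(1+o(1))\frac{|d|}{|z|}.$$

The lower bound in Lemma 6(b) holds by the definition of $t_*$. By concavity, $u(P)\le u(\frac12)-A(\frac12-P)$. Therefore

$$\frac{p\,e^{h_i-u(1)}}{W}\le(1+o(1))\frac{p}{T|d|}\;|z|\,\frac{1-P(z)}{P(z)}\,e^{-A(1/2-P(z))}.$$

For $z$ in a bounded interval $[-Z,0]$, the factor depending on $z$ has supremum $(1+o(1))\,6/(eA)$, attained near $z=-6/A$. The right side is thus at most $1/(1+\epsilon)+o(1)$. By Lemma 6(c), the cut is clean at $\tau$.

It remains to maintain the bound on $m$. Choose $s=c\alpha T$ so small that $s<t_*$ and $\omega(ds)<1.4$ for both classes. Up to time $s$, $m$ is at most the sum of the values of $W$ for the test cuts. This sum is below $3/t$ by Lemma 6(a). So the preceding argument applies to both classes simultaneously up to time $s$.

After time $s$, Lemma 2 and $\chi>1$ give $\sigma\le C/s$. Outside a central upper set, the blocks with $\rho(s)>\delta$ have mass at most $C/s$, and the others keep $\rho\le3\delta$. Hence $m\le C/s$ at all later times. It follows that each test cut is clean until its time $t_*+\alpha$.

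*Blocks that fill.* Take $t=eT/p$, so that $Dt=6/A$. Apply Lemma 6(d) with $\eta=8\epsilon D$. All but mass $\eta$ of $S$ has

$$\rho\ge\tfrac12-(1-2\epsilon)/A .$$

From this density up to $1-\delta$, the utility of such a block is at least $u(\frac12)-1+2\epsilon+o(1)$.

During $[t,t+\alpha]$, the mean of $1-\rho$ on $S$ is $(1+o(1))/(eT)$. By Markov's inequality, a mass at least $c(\epsilon)>0$ has $1-\rho\le(1+\epsilon)/(eT)$. These blocks have utility at most $u(\frac12)-1+\epsilon$. So filling applies, to a mass at least

$$p-d-\eta=p+(1-7\epsilon)D .$$

*Blocks that drain.* Take $t=t_*$ and $\eta=\epsilon D$. By Lemma 6(d), all but mass $\eta$ of $S^c$ has $\rho\le P(dt_*)-c(\epsilon)$. Down to density $\delta$, the utility of such a block is at most

$$\ln t_*+\sqrt\alpha-c(\epsilon)\alpha+C .$$

This is below the utility of the spare blocks, which is at least $\ln t_*-C$. So draining applies, to a mass at least $1-p-(1+2\epsilon)D$.

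*The final utility.* Use (B2) with $n=p+(1-7\epsilon)D$ and undecided mass $9\epsilon D$. This gives

$$(p+o(1))e^{h^*-u(1)}-(v_0+o(1))e^{-h^*}=(1+O(\epsilon))D,$$

with an absolute implied constant. In particular $e^{-h^*}\le Ce^{-u(1)}/D$. This is $o(D)$, because $2\Delta<u(1)$. Therefore

$$h^*=u(1)+\ln(D/p)+O(\epsilon)=u(\tfrac12)-\ln A+\ln6-1+O(\epsilon).$$

These conclusions hold along every subsequence in $M$, outside an event of probability $o_Q(1)$. Since $\epsilon$ is arbitrary, Theorems 1 and 3 follow. ∎

## Appendix E: Proof of Theorem 2

Here

$$\Gamma(\rho)=\alpha\rho(1-\rho)\Big[\tfrac12-\tfrac b3(1+\rho)\Big]\ge c\alpha\rho(1-\rho),$$

and entropy is bounded. Comparison with full and empty blocks shows that a maximizer has $\sigma=O(1/\alpha+1/Q)$. This proves the last assertion.

The utility $h(\rho)$ decreases, then increases up to a point $\rho_s$, and then decreases. Moreover $\rho_s\to1/(2b)\in(\frac23,\frac34)$. Let $n_*$ maximize $h(n/M)$ over $n\ge M/2$.

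We claim that no block ever offers more than $h(n_*/M)$. This holds initially with probability tending to one. After a move, the source offers the mover's old utility, which is below the offer it accepted. The destination's new offer also obeys the bound, by the shape of $h$. Consequently a block with $n_*$ agents never loses one. It thus suffices to show that more than mass $p+\epsilon$ of the blocks exceed $\rho_s$ at some time in the fluid limit, for some fixed $\epsilon>0$.

Choose constants in the following order: $r$ small, $t_0$ large, $t_1$ larger, and $\epsilon\le r$ small. Then take $\alpha$ large. Suppose that a set $S$ of mass $p+\epsilon$ contains every block that exceeds $\rho_s$ during $[0,t_1]$.

The other blocks stay where $h$ is increasing. By Lemma 1(b) and (A2), they remain strictly ordered. Let $i$ be the densest of them, and define $W$ and $X=W-\epsilon$ from $S$ as before. Then

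$$\dot\rho_i\ge(1-2\rho_i)W-2\epsilon,\qquad\dot W\ge-W^2 .$$

The second inequality makes $\int_0^tW$ grow at least logarithmically. The first then gives $\rho_i\ge\frac12-r$ on $[t_0,t_1]$.

At times in this interval when $X\le r$, half of $S$ has $\rho\ge1-4r/p$. Since $b>\frac23$ implies $U(1)<U(\frac12)$, these blocks have lower utility than block $i$ when $r$ is small. Hence $\dot\rho_i\ge p/16-2r\ge p/20$.

At times when $X>r$, a mass at least $r/2$ outside $S$ has $\rho\ge r/2$. During the preceding time interval of length $r/4$, these blocks had $\rho\ge r/4$ and $v\ge\frac14$. Integrating (A2) shows that their top and bottom thirds differ in density by at least $c_r>0$. They therefore differ in utility by at least $c_r'\alpha$, and

$$\dot\phi=Q^{-2}\sum_{j,l}\rho_jv_l\,(h_l-h_j)_+\ge c_r''\alpha .$$

The range of $\phi$ is $O(\alpha)$, so such times have total measure at most $C_r$, independently of $t_1$ and $\epsilon$. Since always $\dot\rho_i\ge-1$, we get

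$$\rho_i(t_1)\ge\frac p{20}(t_1-t_0-C_r)-C_r .$$

This exceeds $1$ for large $t_1$, a contradiction. ∎
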